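# Sharp Uncertainty Thresholds for the Robust Core of Stochastic Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust core policy fixes each player's share of an uncertain total payoff so that no coalition gains by leaving, whatever the realization. Doan and Nguyen proved that such a policy exists when additive errors stay below a bound derived from the stability value of the nominal game. For non-negative games with $N\ge3$ players and equal error bounds, we show that their bound misses the true threshold by a worst-case factor of exactly $N-1$. We then improve it. For any game with a non-empty core and positive total payoff, and any compact centrally symmetric set of errors that affects this payoff, one weighted least core program determines the threshold within a factor of 3. For convex games given by a value oracle, with errors in a box, a deterministic polynomial-time test loses only a factor $O(\sqrt{N/\log N})$. This order is optimal, even for randomized tests. For errors in an $\ell_p$ ball with fixed rational $p\neq2$, the optimal factor is $\Theta((N/\log N)^{\min\{1/2,\,1-1/p\}})$. At $p=2$ our bounds differ by a factor of order $\log N$. Finally, for network games with additive errors, the Shapley value gives a most robust policy.

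## 1 Introduction

Players who cooperate must agree on how to divide what they earn. The core consists of the divisions that no coalition can improve upon by acting alone. In practice the agreement is often signed while payoffs are still estimates, and one would like to know how large an estimation error it can withstand.

Cooperation under uncertainty has been modelled in several ways, which are surveyed by Grabisch and Lorenzini [9]. Suijs et al. [17] give the players preferences over random payoffs. Raja and Grammatico [15] intersect the cores of games that share the same total payoff. Pantazis et al. [14] study stability in expectation under an ambiguous distribution. Kumabe and Yoshida [13] let the allocation change with the data and bound its rate of change.

We work in the model of Doan and Nguyen [6], where the players fix their shares in advance and require stability in every realization. Those authors identify the robust core with the core of a deterministic game [6, Theorem 1]. Their general existence theorem [6, Theorem 2] guarantees a robust policy whenever additive errors are small compared with the stability value of the nominal game. The condition is only sufficient, and its accuracy is assessed there by simulating three-player games. Their later work [7] adds coalition actions, gives a balancedness criterion and concentrates on newsvendor games. We know of no subsequent improvement of the existence bound.

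The reduction in [6] decides existence exactly if all $2^N$ coalitions can be listed. Two questions remain. Which quantity of the nominal game controls the threshold from both sides? And how accurate can a sufficient condition be if it must be checked in polynomial time? We answer the first in general, and the second for convex games, whose stability value is computable in polynomial time.

Our computational results build on two lines of work. Brieden et al. [2] and Khot and Naor [12] approximate radii of convex bodies using few test directions, and Hsieh et al. [11] construct explicit sets of such directions. Our upper bound applies this idea to the robust core. Lower bounds for general convex bodies do not carry over, since cores of convex games are very special polytopes. Here the closest work is that of Svitkina and Fleischer [18], who show that submodular sparsest cut has approximability $\Theta(\sqrt{N/\log N})$. For boxes, our lower bound is an adaptation of theirs. For finite $p$, we hide the same coalition at all scales of coalition size at once.

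### Contributions and paper outline

1. Section 2 determines the threshold within a factor of 3 by a weighted stability value (Theorem 1). Started from the bound of [6], the same construction improves that bound strictly unless it is already exact. We also find the worst-case loss of that bound, and the exact threshold for robust imputations, for non-negative games with equal error bounds.
2. At the end of Section 2 we solve network games with additive errors exactly. For non-negative weights, we also determine the threshold under uncertain edge weights within a factor of 2 (Theorem 2).
3. Section 3 contains the main computational result. For convex games and box errors, we reduce the loss of a polynomial-time sufficient condition from $N-1$ to $O(\sqrt{N/\log N})$ and prove this order optimal. The upper and lower bounds extend to $\ell_p$ balls and match for $p\ne2$ (Theorems 3 and 4).

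## 2 The Robustness Radius of Stochastic Cooperative Games

### 2.1 Definitions

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. We write $S^c=\mathcal N\setminus S$ and $x(S)=\sum_{i\in S}x_i$. The vector $\mathbf 1_S$ is the indicator of $S$, and $\mathbf 1=\mathbf 1_{\mathcal N}$. All set functions vanish on $\emptyset$. The nominal game $v$ is assumed to have $V=v(\mathcal N)>0$ and a non-empty core,
$$\operatorname{core}(v)=\{x\in\mathbb R^N: x(\mathcal N)=V,\ x(S)\ge v(S)\ \ \forall S\subseteq\mathcal N\}.$$
The game is *convex* if $v$ is supermodular.

Errors are described by a compact set $U=-U$ of set functions with
$$H=\max_{u\in U}u(\mathcal N)>0,\qquad \eta=H/V .$$
At *level* $t$, the possible characteristic functions are $v+tu$ with $u\in U$. A level is *admissible* if $0\le t<1/\eta$. This is the requirement in [6] that the total payoff is always positive.

**Definition 1.** For an admissible level $t$, the *robust core* [6] is
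$$\operatorname{rcore}(t)=\{y\in\mathbb R^N: y(\mathcal N)=1,\ (V+tu(\mathcal N))\,y(S)\ge v(S)+tu(S)\ \ \forall u\in U,\ \forall S\}.$$
The *robustness radius* $\rho$ is the supremum of the admissible levels with $\operatorname{rcore}(t)\ne\emptyset$.

For a policy $y$, a coalition $S$ and $\alpha\in\mathbb R$, put
$$e_y(S)=Vy(S)-v(S),\qquad h_S(\alpha)=\max_{u\in U}\{u(S)-\alpha u(\mathcal N)\},\qquad \alpha_t(S)=\max_{u\in U}\frac{v(S)+tu(S)}{V+tu(\mathcal N)} .$$
Since $U=-U$, the function $h_S$ is non-negative and $H$-Lipschitz. The next lemma puts the reduction of [6] in the form we need.

**Lemma 1.** *Let $t$ be admissible and $y(\mathcal N)=1$. The constraints of coalition $S$ in Definition 1 are equivalent to $y(S)\ge\alpha_t(S)$, and also to*
$$e_y(S)\ge t\,h_S(y(S)).\tag{1}$$
*Moreover, $V\alpha_t(S)-v(S)=t\,h_S(\alpha_t(S))$, and $\operatorname{rcore}(t)\neq\emptyset$ if and only if $t\le\rho$.*

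**Proof.** Dividing the constraints by $V+tu(\mathcal N)>0$ gives the first form. Collecting the terms in $u$ gives (1). The identity holds because
$$\max_{u\in U}\{v(S)+tu(S)-\alpha_t(S)(V+tu(\mathcal N))\}=0 .$$
By (1), the robust cores shrink as $t$ grows and lie in the compact set $\operatorname{core}(v)/V$. As (1) is continuous in $(y,t)$, the robust core at $\rho$ is non-empty whenever $\rho$ is admissible. $\square$

An error is *additive* if $u(S)=z(S)$ for some $z\in\mathbb R^N$. Then $u(S^c)-(1-\alpha)u(\mathcal N)=-(u(S)-\alpha u(\mathcal N))$. Hence, if all errors are additive,
$$h_{S^c}(1-\alpha)=h_S(\alpha).\tag{2}$$
Our main examples are the sets
$$Z_p(\delta)=\{\delta\circ\xi:\|\xi\|_p\le1\},\qquad p\in[1,\infty],\quad 0\ne\delta\in\mathbb R_+^N,$$
where $\circ$ is the entrywise product. With $1/p+1/q=1$, they have $H=\|\delta\|_q$ and
$$h_S(\alpha)=\|\delta\circ(\mathbf 1_S-\alpha\mathbf 1)\|_q.\tag{3}$$
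The model of [6, Theorem 2] is the *box* $Z_\infty(\delta)$. We call $Z_\infty(\mathbf 1)$ the *cube*.

### 2.2 Thresholds for Robust Cores and Robust Imputations

The *stability value* $\sigma$ is the largest $\epsilon$ for which some $y$ with $y(\mathcal N)=1$ has $e_y(S)\ge\epsilon$ for all $S\ne\emptyset,\mathcal N$. For a box with $\|\delta\|_\infty=1$, Theorem 2(i) of [6] states that if $\sigma>0$, then $\rho\ge\rho_{\rm DN}$, where
$$\rho_{\rm DN}=\min\left\{\frac VN,\ \frac{\sigma}{\max_{S\ne\emptyset,\mathcal N}\big(|S|\,|1-y_\sigma(S)|+|S^c|\,|y_\sigma(S)|\big)}\right\},\qquad y_\sigma(S)=\frac{v(S)+\sigma}{V}.\tag{4}$$
This bound divides the smallest surplus by the largest exposure to error, although the two may belong to different coalitions. We first measure what this costs.

**Proposition 1.** *Let $U$ be the cube, $N\ge3$, $v\ge0$ and $\sigma>0$. Then $\rho\le(N-1)\rho_{\rm DN}$. The factor $N-1$ cannot be reduced, even for convex games.*

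**Proof.** For $S\neq\emptyset,\mathcal N$, the function $h_S(\alpha)=|S||1-\alpha|+|S^c||\alpha|$ is at least 1 everywhere and at most $N-1$ on $[0,1]$. Thus (1) gives $\rho\le\min\{V/N,\sigma\}$. A policy $y$ attaining $\sigma$ is non-negative, so $0\le y_\sigma(S)\le y(S)\le1$. Therefore $\rho_{\rm DN}\ge\min\{V/N,\sigma/(N-1)\}$, which proves the inequality.

For sharpness, let $T=\{2,\dots,N\}$ and $A\ge(N-1)^2$, and consider the convex game
$$v(S)=A\cdot\mathbb I(T\subseteq S)+2\cdot\mathbb I(\{1,2\}\subseteq S),\qquad V=A+2 .$$
Let $Vy$ divide $A$ equally within $T$, and divide 2 equally between players 1 and 2. Then $e_y(\{1\})=e_y(T)=1$, and $h_S(y(S))=1+(N-2)/V$ for both of these coalitions. Every other $S\ne\emptyset,\mathcal N$ contains some but not all of $T$, so
$$e_y(S)\ge A/(N-1)\ge N-1\ge h_S(y(S)).$$
Since $V/N>1$, it follows that $\rho\ge1/(1+(N-2)/V)$, which tends to 1 as $A\to\infty$.

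The surpluses of $\{1\}$ and $T$ sum to 2 under every policy, so $\sigma=1$. The coalition $\mathcal N\setminus\{2\}$ has value 0, so (4) gives $\rho_{\rm DN}\le1/(N-1-(N-2)/V)$. Hence $\rho/\rho_{\rm DN}\to N-1$. $\square$

The remedy is to weight each coalition by its own exposure. We return to a general set $U$. Given an admissible level $s\le\rho$, define
$$W_s(S)=h_S(\alpha_s(S)),\qquad \omega_s=\sup\{\epsilon\ge0:\ \exists y,\ y(\mathcal N)=1,\ e_y(S)\ge\epsilon W_s(S)\ \ \forall S\},\tag{5}$$
and
$$\rho_s=\frac{\omega_s}{1+\eta(\omega_s-s)},$$
with $\rho_s=1/\eta$ if $\omega_s=\infty$. The choice $s=0$ is always available and has the weights $W_0(S)=h_S(v(S)/V)$. We call $\omega_0$ the *weighted stability value*.

Problem (5) is a linear program of the same size as the one for $\sigma$. It is a weighted least core problem in the sense of [8]. Resetting the weights at the current level is akin to methods for generalized fractional programs [4].

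**Theorem 1.** *For every admissible $s\le\rho$, we have $\omega_s\ge s$ and*
$$\frac\rho3\ \le\ \frac{\rho}{1+2\eta\rho}\ \le\ \rho_s\ \le\ \rho .\tag{6}$$
*Furthermore, $\rho_s\ge s$, with equality only if $s=\rho$. If $\rho>0$, then*
$$\left|\frac1\rho-\frac1{\omega_0}\right|\le\eta.\tag{7}$$

**Proof.** By Lemma 1, $e_y(S)-sW_s(S)=V(y(S)-\alpha_s(S))$. The policies feasible in (5) at $\epsilon=s$ are therefore exactly those in $\operatorname{rcore}(s)$, which is non-empty. Thus $\omega_s\ge s$. For these policies, the Lipschitz property gives
$$|h_S(y(S))-W_s(S)|\le\eta\,\big(e_y(S)-sW_s(S)\big).\tag{8}$$

Let $y$ be feasible in (5) at a finite $\epsilon\ge s$. By (8),
$$\epsilon\,h_S(y(S))\le(1-s\eta)\,\epsilon W_s(S)+\epsilon\eta\,e_y(S)\le\big(1+\eta(\epsilon-s)\big)e_y(S).$$
So $y$ satisfies (1) at the level $\epsilon/(1+\eta(\epsilon-s))$, which is admissible because $s\eta<1$. Letting $\epsilon\to\omega_s$ proves $\rho_s\le\rho$. This settles the case $\rho=0$, so assume $\rho>0$.

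Take an admissible $t>0$ with $s\le t\le\rho$, and let $y\in\operatorname{rcore}(t)\subseteq\operatorname{rcore}(s)$. By (1) and (8),
$$e_y(S)/t\ \ge\ h_S(y(S))\ \ge\ (1+s\eta)W_s(S)-\eta\,e_y(S).$$
Thus $\omega_s\ge(1+s\eta)/(1/t+\eta)>0$. Letting $t\to\rho$ and using $1/\rho_s=\eta+(1-s\eta)/\omega_s$, we obtain
$$\frac1{\rho_s}\ \ge\ \frac1\rho\ \ge\ \frac{1+s\eta}{\omega_s}-\eta\ =\ \frac1{\rho_s}-2\eta\Big(1-\frac s{\omega_s}\Big).\tag{9}$$
Since $\eta\rho\le1$, this gives (6). Setting $s=0$ gives (7).

Finally, if $\omega_s=\infty$, then $\rho_s=1/\eta>s$. Otherwise,
$$\rho_s-s=\frac{(\omega_s-s)(1-s\eta)}{1+\eta(\omega_s-s)}\ge0 .$$
Equality forces $\omega_s=s$, and then (9) gives $\rho=\rho_s=s$. $\square$

The condition $t<\rho_0$ is thus sufficient for a non-empty robust core, and $t\le3\rho_0$ is necessary. The ratio $\rho/\rho_0$ tends to 1 as $\eta\rho$, the largest tolerable relative error in the total payoff, tends to 0. If $\rho_{\rm DN}<\rho$, then $s=\rho_{\rm DN}$ is admissible, and Theorem 1 gives a strictly larger bound.

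For robust imputations, only the constraints of single players are imposed. The sufficient condition of [6, Theorem 2(ii)] can then be replaced by an exact one, which does not require a non-empty core.

**Proposition 2.** *Let $U$ be the cube and $v(\{i\})\ge0$ for all $i$. A robust imputation exists at an admissible level $t$ if and only if*
$$t\le\frac{V-\sum_iv(\{i\})}{2(N-1)}.$$

**Proof.** By (1), a robust imputation is non-negative. For $y\ge0$ with $y(\mathcal N)=1$, we have $h_{\{i\}}(y_i)=1+(N-2)y_i$. The constraints therefore read
$$y_i\ge\frac{v(\{i\})+t}{V-(N-2)t},\qquad i\in\mathcal N .$$
The right-hand sides are non-negative. A solution exists exactly when they sum to at most 1, which is the stated condition. $\square$

### Network Games

Consider a graph $(\mathcal N,\mathcal E)$ with edge weights $w_e$. Let $\mathcal E(S)$ be the set of edges inside $S$, and let $v(S)=w(\mathcal E(S))$. Write $c(S)$ for the weight of the edges between $S$ and $S^c$, and put $a_i=\frac12\sum_{e\ni i}w_e$. The vector $a$ is the Shapley value [5], and $a(S)-v(S)=c(S)/2$. We keep the standing assumptions of Section 2.1.

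**Theorem 2.**

*i) Suppose all errors in $U$ are additive. At every admissible level, the robust core is non-empty if and only if it contains $a/V$. In particular, for $w\ge0$ and $U=Z_\infty(\delta)$,*
$$\rho=\min\left\{\frac V{\delta(\mathcal N)},\ \min_S\frac{V\,c(S)}{2\big(\delta(S)a(S^c)+\delta(S^c)a(S)\big)}\right\},\tag{10}$$
*where the inner minimum is over coalitions with a positive denominator.*

*ii) Suppose $w\ge0$ and, at level $t$, each weight $w_e$ may instead vary by at most $t\gamma_e$, where $0\ne\gamma\ge0$. The radius $\rho^{\mathcal E}$ of this model satisfies $\rho/2\le\rho^{\mathcal E}\le2\rho$, where $\rho$ is given by (10) with $\delta_i=\frac12\sum_{e\ni i}\gamma_e$.*

**Proof.** For a policy $y$ and a coalition $S$, put $d=Vy(S)-a(S)$. Then $e_y(S)=c(S)/2+d$ and $e_y(S^c)=c(S)/2-d$.

i) Let $y\in\operatorname{rcore}(t)$. Apply (1) to $S$ and to $S^c$. Using (2) and the Lipschitz property,
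$$c(S)/2-|d|\ \ge\ t\,h_S(y(S))\ \ge\ t\,h_S(a(S)/V)-t\eta|d| .$$
As $t\eta<1$, we get $c(S)/2\ge t\,h_S(a(S)/V)$, which is (1) for $a/V$. If $w\ge0$, then $a(S)/V\in[0,1]$, and (10) follows from (3).

ii) Let $h$ refer to the box and $h^{\mathcal E}$ to the edge model. The two models have the same $H$. Robust policies in both are non-negative, since $v(\{i\})=0$. For $\alpha\in[0,1]$,
$$h_S^{\mathcal E}(\alpha)=(1-\alpha)\,\gamma(\mathcal E(S))+\alpha\,\gamma(\mathcal E\setminus\mathcal E(S)),$$
and comparing the coefficient of each $\gamma_e$ shows that
$$h^{\mathcal E}_S(\alpha)+h^{\mathcal E}_{S^c}(1-\alpha)=2h_S(\alpha).$$
Thus $h^{\mathcal E}_S\le2h_S$ on $[0,1]$, which gives $\rho^{\mathcal E}\ge\rho/2$.

Conversely, let $y$ be robust at level $t$ in the edge model. Adding (1) for $S$ and $S^c$ gives $c(S)\ge2t\,h_S(y(S))$. Both surpluses are non-negative, so $|d|\le c(S)/2$. Hence
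$$t\,h_S(a(S)/V)\le t\,h_S(y(S))+t\eta|d|\le c(S).$$
So $a/V$ is robust for the box at level $t/2$, and $\rho\ge\rho^{\mathcal E}/2$. $\square$

Part ii) replaces the one-sided condition (19) of [6] by a two-sided estimate. The inner minimum in (10) is a sparsest cut problem with demands $\delta_ia_j+\delta_ja_i$. The value of a sparsest cut with arbitrary non-negative demands can be approximated within $O(\sqrt{\log N})$ in polynomial time [3], so the same holds for both radii when $w\ge0$.

If $w\ge0$, all degrees are positive and $\delta=a$, then the first term of (10) is 1, and any single player gives a ratio of at most 1. In that case $\rho$ is exactly half the minimum normalized cut of the graph, which is NP-hard to compute [16].

## 3 Computation of Robust Policies

We now ask how accurate an efficiently checkable condition can be. Throughout this section $U=Z_p(\delta)$ and
$$\theta=\min\{1/2,\ 1/q\}=\min\{1/2,\ 1-1/p\}.$$

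**Definition 2.** A *test* receives $\delta$, an admissible level $t>0$ and oracle access to the game. It has *loss* $K\ge1$ if it rejects whenever $t>\rho$ and accepts whenever $Kt<\rho$. A randomized test must meet each requirement with probability at least $2/3$.

By Proposition 1, the condition $t<\rho_{\rm DN}$ for the cube has loss $N-1$, and no smaller loss, on non-negative convex games.

All data are rational, and a bound on the encoding length of the values of $v$ is part of the input size. A *separation oracle* takes $x$ with $x(\mathcal N)=V$. It returns a coalition with $x(S)<v(S)$, or reports that there is none. For a convex game, it can be implemented in polynomial time from evaluations of $v$ by submodular function minimization [10].

### 3.1 A Scenario-based Test

We replace the uncertainty set by a short list of enlarged scenarios that does not depend on the game. The lemma below follows the hitting set construction that Hsieh et al. [11] give for $p=2$ and $p=\infty$; see also [2, 12]. We include a proof that covers all $p$.

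**Lemma 2.** *Let $1\le\ell\le N$ be an integer and $n=\lceil N/\ell\rceil$. In time $16^\ell N^{O(1)}$ one can construct a set $D\subseteq\mathbb Z^N\setminus\{0\}$ such that, for every $g\in\mathbb R^N$, some $\xi\in D$ satisfies*
$$\xi\cdot g\ \ge\ \frac{\|\xi\|_p\,\|g\|_q}{2\sqrt3\,n^\theta}.$$

**Proof.** Assume $g\ne0$, and pad it with zeros to form an $n\times\ell$ matrix $G$. Matrix norms are taken entrywise.

Let $\Gamma$ consist of the non-zero $\zeta\in\mathbb Z^\ell$ with $\|\zeta\|_1\le2\ell$. Then $|\Gamma|\le2^\ell\binom{3\ell}{\ell}\le16^\ell$. Let $B$ be a list of $n^{O(1)}$ vectors in $\{-1,1\}^n$ such that a uniformly chosen member has unbiased, four-wise independent coordinates. Such a list can be built in polynomial time [1]. Form the matrices $b\zeta^{\mathsf T}$, where $\zeta\in\Gamma$ and $b$ is a member of $B$ or a standard unit vector. Deleting the padded entries and discarding zero vectors gives $D$.

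We first claim that for every non-zero $w\in\mathbb R^\ell$, some $\zeta\in\Gamma$ satisfies
$$\zeta\cdot w\ge\tfrac12\|\zeta\|_p\|w\|_q.\tag{11}$$
Choose $x$ with $\|x\|_p=\ell^{1/p}$ and $x\cdot w=\ell^{1/p}\|w\|_q$. Round $x_j$ up if $w_j\ge0$, and down otherwise. The resulting $\zeta$ has $\zeta\cdot w\ge x\cdot w>0$ and $\|\zeta\|_p\le2\ell^{1/p}$. Hence $\|\zeta\|_1\le2\ell$, and (11) holds.

Next we find an allowed $b$ with
$$\|G^{\mathsf T}b\|_q\ge\frac{\|b\|_p\|G\|_q}{\sqrt3\,n^\theta}.\tag{12}$$
If $p\le2$, take the unit vector selecting the row of largest $q$-norm. That norm is at least $n^{-1/q}\|G\|_q$, and $\theta=1/q$.

If $p>2$, draw $b$ uniformly from $B$. For a column $G_j$, the variable $X=b\cdot G_j$ has $\mathbb EX^2=\|G_j\|_2^2$ and $\mathbb EX^4\le3\|G_j\|_2^4$. By Hölder's inequality, $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$, so
$$\mathbb E|X|\ \ge\ \|G_j\|_2/\sqrt3\ \ge\ n^{1/2-1/q}\|G_j\|_q/\sqrt3 .$$
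Jensen's inequality now gives $\mathbb E\|G^{\mathsf T}b\|_q\ge n^{1/2-1/q}\|G\|_q/\sqrt3$. As $\|b\|_p=n^{1/p}$ and $\theta=1/2$, some $b\in B$ satisfies (12).

Apply (11) to $w=G^{\mathsf T}b$. The matrix $b\zeta^{\mathsf T}$ has $p$-norm $\|b\|_p\|\zeta\|_p$, and its inner product with $G$ is $\zeta\cdot w>0$. Deleting the padded entries preserves the inner product and does not increase the norm. The lemma follows from (11) and (12). $\square$

**Theorem 3.** *Fix $p\in[1,\infty]$, rational or infinite. For every integer $1\le\ell\le N$ there is a deterministic test for $Z_p(\delta)$ with loss $4\lceil N/\ell\rceil^\theta$. Given a separation oracle, it runs in time $16^\ell$ times a polynomial in the input size. When it accepts, it returns a policy in $\operatorname{rcore}(t)$.*

**Proof.** Take $n$ and $D$ from Lemma 2. For each $\xi\in D$, compute a rational $\mu_\xi$ of polynomial encoding length with
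$$2\sqrt3\,n^\theta\le\mu_\xi\|\xi\|_p\le4n^\theta,$$
and put $z^\xi=t\mu_\xi\,\delta\circ\xi$. The test accepts if and only if the following linear system in $y$ has a solution:
$$y(\mathcal N)=1,\qquad (V+z^\xi(\mathcal N))\,y-z^\xi\in\operatorname{core}(v)\quad\forall\xi\in D.\tag{13}$$
Write $g_S=\delta\circ(\mathbf 1_S-y(S)\mathbf 1)$, so that $\|g_S\|_q=h_S(y(S))$. Given $y(\mathcal N)=1$, the remaining constraints of (13) are equivalent to
$$e_y(S)\ge t\max_{\xi\in D}\mu_\xi\,\xi\cdot g_S\qquad\forall S.$$
Lemma 2 and Hölder's inequality give
$$h_S(y(S))\ \le\ \max_{\xi\in D}\mu_\xi\,\xi\cdot g_S\ \le\ 4n^\theta h_S(y(S)).$$
By the left inequality and (1), every solution of (13) lies in $\operatorname{rcore}(t)$. If $4n^\theta t<\rho$, then $\operatorname{rcore}(4n^\theta t)$ is non-empty, and by the right inequality each of its members solves (13). This proves the stated loss.

Each inequality of (13) has polynomial encoding length, and a violated one can be found with $|D|$ oracle calls. The ellipsoid method therefore finds a solution, or shows that none exists, in polynomially many separation rounds [10, Chapter 6]. $\square$

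Taking $\ell=\lceil\log_2N\rceil$ gives a polynomial-time test with loss $O((N/\log N)^\theta)$.

### 3.2 Lower Bounds for Convex Games

We now show that this trade-off between accuracy and the number of evaluations is optimal for $p\neq2$. The function $r_m^R$ used below is, at the scale $m=N/2$, of the form introduced by Svitkina and Fleischer [18, Section 3.1]. We also follow their indistinguishability argument.

**Theorem 4.** *Fix $p\in(1,\infty]$. There is $c_p>0$ such that the following holds for all $N\ge32$ and $Q\ge1$. Suppose a possibly randomized test for $Z_p(\mathbf 1)$ accesses the game through at most $Q$ evaluations of $v$. Suppose it has loss $K$ on convex $N$-player games with values in $\{0,1,\dots,N^3\}$, at integer levels. Then*
$$K\ge c_p\left(\frac N{\ln(QN)}\right)^{\theta}\ \text{ if }p\ne2,\qquad K\ge\frac{c_2}{\ln N}\left(\frac N{\ln(QN)}\right)^{1/2}\ \text{ if }p=2 .$$

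**Proof.** Put $L=\ln(QN)$. Let $m$ range over the powers of two with $1\le m\le N/2$, and define
$$\lambda_m=\lceil Nm^{1/q-1}\rceil,\qquad\beta_m=\lceil m/2+\sqrt{mL}\,\rceil .$$
For $R\subseteq\mathcal N$, let
$$r^0_m(S)=\min\{m,|S|\},\qquad r^R_m(S)=\min\big\{m,\ \min\{|S\cap R|,\beta_m\}+\min\{|S\setminus R|,\beta_m\}\big\}.$$
For $*\in\{0,R\}$, set
$$f_*(S)=\sum_m\lambda_m\big(r^*_m(S)+r^*_m(S^c)-r^*_m(\mathcal N)\big),\qquad v_*(S)=N^2|S|-f_*(S).$$

Each $r_m^*$ is a truncation of a monotone submodular function, so it is monotone and submodular. Each bracket in $f_*$ is therefore submodular and invariant under complementation. It vanishes at $\emptyset$ and $\mathcal N$, and it lies between $0$ and $r_m^*(S)\le\min\{m,|S|\}$. There are at most $N$ scales and $\lambda_m\le N$. Thus $v_*$ is a convex game with values in $\{0,\dots,N^3\}$ and $V=N^3$. Since $H\le N$, all levels up to $N/4$ are admissible.

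*Step 1: the game $v_0$ has a large radius.* Let $y=\mathbf 1/N$, let $S\ne\emptyset,\mathcal N$, and put $k=\min\{|S|,|S^c|\}$. Keeping only the largest scale $m\le k$, we get
$$e_y(S)=f_0(S)=\sum_m\lambda_m\min\{k,m\}\ \ge\ N(k/2)^{1/q}\ \ge\ Nk^{1/q}/2 .$$
By (2), (3) and the triangle inequality,
$$h_S(y(S))\le k^{1/q}+(k/N)N^{1/q}\le2k^{1/q}.$$
Hence $\rho(v_0)\ge N/4$.

*Step 2: the game $v_R$ has a small radius.* Call $R$ *central* if $N/4\le|R|\le3N/4$. We bound the bracket of scale $m$ at $S=R$. If $r_m^R(\mathcal N)=m$, it is at most $2\beta_m-m\le4\sqrt{mL}$. If $r_m^R(\mathcal N)<m$, the truncation at $m$ is inactive and the bracket is zero. In both cases it is also at most $m$. Therefore
$$f_R(R)\le F:=\sum_m\lambda_m\min\{m,4\sqrt{mL}\}.$$

In the game $v_R$, every policy has $e_y(R)+e_y(R^c)=2f_R(R)\le2F$. For every $\alpha$, one of $|\alpha|$ and $|1-\alpha|$ is at least $1/2$. So, for central $R$,
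$$h_R(\alpha)=h_{R^c}(1-\alpha)\ge\tfrac12(N/4)^{1/q}\ge N^{1/q}/8 .$$
Adding (1) for $R$ and $R^c$ shows that $\rho(v_R)\le\Lambda:=8F/N^{1/q}$ for every central $R$.

*Step 3: the games are hard to distinguish.* Put each player in $R$ independently with probability $1/2$. Fix $S$ and $m$. Fix also a set $S'$ of size $m$ that contains $S$ or is contained in $S$.

Suppose $r_m^R(S)\ne r_m^0(S)$. As $2\beta_m\ge m$, one of $|S\cap R|$ and $|S\setminus R|$ must exceed $\beta_m$, while the other is less than $m-\beta_m$. It follows that one of $|S'\cap R|$ and $|S'\setminus R|$ exceeds $\beta_m$: use the first inequality if $S'\supseteq S$, and the second if $S'\subseteq S$. By Hoeffding's inequality,
$$\Pr[r_m^R(S)\ne r_m^0(S)]\le2e^{-2L}.$$

Fix the random bits of the test and run it on $v_0$. The coalitions it queries do not depend on $R$. Apply the last bound to these coalitions, their complements and $\mathcal N$, at every scale. The test behaves identically on $v_0$ and $v_R$, except with probability at most $3Q\cdot N\cdot2e^{-2L}\le6/N$. Also, $R$ fails to be central with probability at most $2e^{-N/8}$. For $N\ge32$, these two probabilities sum to less than $1/4$.

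*Step 4: conclusion.* We have $F\ge\lambda_1=N$, so $\Lambda\ge1$. Let $t=\lfloor\Lambda\rfloor+1\le2\Lambda$, and suppose that $Kt<N/4$. Then $t$ is admissible, and by Step 1 the test accepts $v_0$ with probability at least $2/3$. By Step 3, with probability more than $2/3-1/4>1/3$, the set $R$ is central and the test accepts $v_R$. But by Step 2, it accepts each such $v_R$ with probability at most $1/3$. This is a contradiction, so $K\ge N/(8\Lambda)$.

Since $\lambda_m\le2Nm^{1/q-1}$, we obtain
$$K\ge\frac{N^{1/q}}{512\,\Sigma},\qquad\Sigma=\sum_mm^{1/q-1}\min\{m,\sqrt{mL}\}.$$
It remains to estimate this sum over powers of two.

- If $p>2$, then $1/q>1/2$, and $\Sigma\le\sqrt L\sum_mm^{1/q-1/2}=O_p(\sqrt L\,N^{1/q-1/2})$.
- If $1<p<2$, then $0<1/q<1/2$, and $\Sigma\le\sum_{m\le L}m^{1/q}+\sqrt L\sum_{m>L}m^{1/q-1/2}=O_p(L^{1/q})$.
- If $p=2$, then each term is at most $\sqrt L$, and $\Sigma\le\sqrt L\log_2N$.

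These estimates give the stated bounds. $\square$

**Corollary 1.** *Fix $p\in[1,\infty]$, rational or infinite, and consider convex games given by a value oracle, with errors in $Z_p(\delta)$. If $p\ne2$, the optimal loss of a polynomial-time test, deterministic or randomized, is*
$$\Theta\big((N/\log N)^{\min\{1/2,\,1-1/p\}}\big).$$
*In particular, it is $\Theta(\sqrt{N/\log N})$ for boxes. If $p=2$, it lies between $\Omega(\sqrt N/\log^{3/2}N)$ and $O(\sqrt{N/\log N})$. For the cube, every test with constant loss needs $2^{\Omega(N)}$ evaluations.*

**Proof.** Use Theorem 3 with $\ell=\lceil\log_2N\rceil$ and Theorem 4 with $Q=N^{O(1)}$. For $p=1$, the lower bound $K\ge1$ is trivial. For $p=\infty$ and constant $K$, Theorem 4 gives $\ln(QN)=\Omega(N)$. $\square$

The last statement shows a limit of the reduction in [6]. Each value $\alpha_t(S)$ of the equivalent deterministic game is determined by $v(S)$ and $V$. Yet deciding whether that game has a non-empty core can take exponentially many evaluations, even when the nominal game is convex.

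## 4 Conclusion

The stability value can underestimate the tolerable error by a factor approaching $N-1$. Weighting each coalition by its exposure to error reduces this factor to at most 3. For network games with additive errors, the Shapley value attains the threshold exactly. For convex games with box errors, polynomial time allows a loss of order $\sqrt{N/\log N}$ and no better, and a deterministic scenario test attains this order.

The corresponding order is determined for $\ell_p$ balls with $p\ne2$. For the Euclidean ball, a factor of order $\log N$ remains between our bounds, and we leave its removal open.
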